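# A Short Proof of Linear Convergence for Asynchronous Distributed Learning with Sparse Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Grishchenko, Iutzeler, Malick and Amini for `SPY`, an asynchronous proximal gradient method with randomly sparsified updates. When the update that each worker is preparing is counted as part of the state, the delays disappear from the iteration. The largest mean-square error in this state never increases, and it contracts whenever the state has been entirely renewed.

The argument covers all four sparsification rules of the original paper at once, for every schedule of the workers that does not depend on the sparsity masks. A restriction of this kind is necessary: the original wording also allows delays that react to past masks, and we show that the bound is false in that generality.

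## 1 Introduction

**Asynchronous learning with sparse updates.** A master and $M$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^M \pi_i f_i(x)+r(x),\qquad \pi_i>0,\quad \sum_{i=1}^M\pi_i=1, \tag{1}$$

where only worker $i$ knows $f_i$. In the algorithm `SPY` of [7], a worker receives the master's point together with a random set of coordinates, called a mask. After an arbitrary delay, it returns these coordinates of a gradient step.

The main result of [7], its Theorem 1, concerns $\mu$-strongly convex and $L$-smooth functions $f_i$, a stepsize $\gamma\le 2/(\mu+L)$, and masks containing each coordinate with probability $p$. It states that the mean-square error decays at the rate $1-2\gamma p\mu L/(\mu+L)$ per epoch, an epoch being a period in which every worker talks to the master twice.

The proof in [7] looks backward in time. It traces each local variable back to the moment when its computation began, conditions on that moment separately for each sampling rule, and obtains a recursion with delays. This recursion is then solved by one induction inside the epochs and another across them.

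**Contributions.** We account for an update at the moment when its mask is drawn. The algorithm becomes a recursion without delays on $2M$ vectors: each step discards one vector and creates one, whose error is at most a fixed fraction of the largest error present. The theorem follows from this single inequality. Apart from convexity of the square, the proof uses two textbook facts, on the proximity operator and on the gradient step.

We also clarify the scope of the theorem. We prove it for every schedule, with bounded or unbounded delays, that is deterministic or independent of the masks. This is the setting in which the argument of [7] is valid. The wording of [7, Assumption 2] further admits schedules that depend on past masks, and there the stated bound is false (Proposition 5). It does survive when the schedule depends only on the sizes of the masks (Proposition 6).

**Outline.** Section 2 discusses earlier work. Section 3 contains the complete proof of the main theorem and does not use the later sections. Section 4 derives the results of [7] on identification and support adaptation. Section 5 treats delays that depend on the masks.

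## 2 Related literature

**On sparsification.** The algorithm and the theorem are due to [7]. The revised version [8, Theorem 3.1] states the sharper factor that we obtain below and allows non-uniform probabilities. Its proof is in a supplement that we have not consulted; the main text describes it as relying on the same delay notation and epochs. The epochs, the shifted solutions $x_i^\star$, and the use of a maximum over workers come from the analysis of the unsparsified method in [12, 13]. Other asynchronous coordinate methods are analyzed in [6, 15] through lemmas on delayed sequences.

**On asynchronous analysis.** Our proof combines two known ideas. The first is that an asynchronous contraction in a maximum norm makes progress whenever all old information has been purged [2], [3, Chap. 6]. The second is to index a random update by its starting time, as in the analyses by perturbed or virtual iterates [9, 10, 11]. Those analyses must bound the gap between real and virtual iterates. Here both enter the same maximum, so there is no gap to bound.

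**On dependent delays.** It is known that ordering updates by arrival can bias their law [4, 9, 10, 14], and independence between delays and sampled coordinates is a common hypothesis; see e.g. [15, Assumption 1]. Proposition 5 is an instance of this effect. We know of no earlier counterexample for `SPY`.

## 3 The sparsified algorithm and its convergence

Section 3.1 writes the algorithm without delays, and Section 3.2 proves the rate.

### 3.1 The algorithm with pending updates

**Notation for exchanges.** At each time $k\ge1$, the master has an *exchange* with one worker $i^k$: it receives an update, then sends back its new point $x^k$ and a new mask $\mathbf S^k\subseteq\{1,\dots,d\}$. At time $0$ it sends $x^0$ and $\mathbf S^0$ to all workers, which counts as an exchange with each of them. We call $(i^k)_{k\ge1}$ the *schedule*.

We write $x_{[j]}$ for the $j$-th coordinate of $x$, $\odot$ for the coordinatewise product, and

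$$T_i(x)=x-\gamma\nabla f_i(x).$$

**Stored and pending vectors.** In `SPY`, each worker $i$ has a *stored* vector $x_i$, and the master's point is the proximal point of their weighted average. When a worker that last received $(x^s,\mathbf S^s)$ delivers its update, the coordinates of $x_i$ in $\mathbf S^s$ are overwritten by those of $T_i(x^s)$.

The result of this operation is already determined at time $s$. We call it the *pending* vector $y_i$. With $w^k$ the indicator vector of $\mathbf S^k$, the iteration of [7, Section 3.1] reads, for $i=i^k$,

$$x_i^k=y_i^{k-1}, \tag{2a}$$

$$x^k=\operatorname{prox}_{\gamma r}(\bar x^k),\qquad \bar x^k=\sum_{l=1}^M\pi_l x_l^k, \tag{2b}$$

$$y_i^k=(\mathbf 1-w^k)\odot x_i^k+w^k\odot T_i(x^k). \tag{2c}$$

The other workers keep both their vectors. At time $0$, the $x_i^0$ are given, (2b) is executed, and (2c) is executed for every $i$. We say that the vector in (2c) is *created* at time $k$.

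### 3.2 Convergence analysis

**Assumption 1** (On the problem)**.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. The function $r$ is proper, convex and lower semicontinuous.*

**Assumption 2** (On the sparsification)**.** *The vectors $w^k$ lie in $[0,1]^d$, and there is $p\in(0,1]$ such that, for all $k$ and $j$,*

$$\mathbb E\big[w^k_{[j]}\ \big|\ w^0,\dots,w^{k-1},\ (i^\ell)_{\ell\ge1}\big]=p.$$

Options I and II of [7] both draw i.i.d. masks containing each coordinate with probability $p$. They therefore satisfy Assumption 2 for every schedule that is deterministic or independent of the masks. Fractional values of $w^k$ will serve in Section 4.2. Until Section 5 the schedule is fixed; if it is random, expectations are conditional on it.

The epochs are those of [7]: $k_0=0$, and $k_{m+1}$ is the first time $k$ such that every worker has two exchanges in $[k_m,k]$. (Not counting time $0$ as an exchange would only increase the $k_m$, so the theorem below covers that convention too.) Let $x^\star$ be the solution of (1), and set

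$$x_i^\star=T_i(x^\star),\qquad \bar x^\star=\sum_i\pi_ix_i^\star,\qquad R=\max_i\|x_i^0-x_i^\star\|^2,$$

$$q=1-\gamma\mu,\qquad \rho=1-p+pq^2 .$$

We use two textbook facts, for $\gamma\in(0,2/(\mu+L)]$.

- **(P)** The map $\operatorname{prox}_{\gamma r}$ is $1$-Lipschitz, and $\operatorname{prox}_{\gamma r}(z)=x$ if and only if $z-x\in\gamma\,\partial r(x)$; see [1]. In particular, the optimality condition of (1) says that $\operatorname{prox}_{\gamma r}(\bar x^\star)=x^\star$.
- **(G)** Each $T_i$ is $q$-Lipschitz, with $0\le q<1$. Indeed, if $f_i$ is $C^2$, the Jacobian of $T_i$ is symmetric with eigenvalues in $[1-\gamma L,1-\gamma\mu]\subseteq[-q,q]$. The general case follows by mollifying $f_i$, which preserves $\mu$ and $L$.

**Theorem 1** (Convergence rate)**.** *Let Assumptions 1 and 2 hold, and let $\gamma\in(0,2/(\mu+L)]$. For all $m\ge0$ and $k\ge k_m$,*

$$\mathbb E\|x^k-x^\star\|^2\le\mathbb E\|\bar x^k-\bar x^\star\|^2\le\rho^mR\le\Big(1-2\frac{\gamma p\mu L}{\mu+L}\Big)^m\max_i\|x_i^0-x_i^\star\|^2 .$$

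*Proof.* Call $\mathbb E\|z-x_i^\star\|^2$ the *error* of a vector $z$ of worker $i$. At time $k$, let $a_k$ be the largest error among the stored vectors, and $V_k\ge a_k$ the largest among all $2M$ vectors. By (P) and convexity,

$$\mathbb E\|x^k-x^\star\|^2\le\mathbb E\|\bar x^k-\bar x^\star\|^2\le a_k. \tag{3}$$

Apply convexity of the square to each coordinate of (2c). Since $x_i^k$ and $x^k$ are determined by $w^0,\dots,w^{k-1}$, Assumption 2, (G) and (3) show that a vector created at time $k$ has error

$$\mathbb E\|y_i^k-x_i^\star\|^2\le(1-p)\,\mathbb E\|x_i^k-x_i^\star\|^2+p\,\mathbb E\|T_i(x^k)-T_i(x^\star)\|^2\le\rho\,a_k. \tag{4}$$

In particular $V_0=R$. At a time $k\ge1$, every vector except the new one was already present at time $k-1$, so (4) gives $V_k\le V_{k-1}$.

Two exchanges replace both vectors of a worker. Hence each vector present at time $k_{m+1}$ was created at some time $s\ge k_m$, and has error at most $\rho a_s\le\rho V_{k_m}$. Thus $V_{k_{m+1}}\le\rho V_{k_m}$, and $a_k\le V_{k_m}\le\rho^mR$ for $k\ge k_m$. We conclude with (3) and $1-q^2=\gamma\mu(2-\gamma\mu)\ge2\gamma\mu L/(\mu+L)$. □

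For bounded delays, this gives a rate in terms of iterations.

**Corollary 2.** *In the setting of Theorem 1, suppose that any $\delta+1$ consecutive times include an exchange with every worker. Then $\mathbb E\|x^k-x^\star\|^2\le\rho^{\lfloor k/(2\delta+1)\rfloor}R$ for all $k$.*

*Proof.* Every worker has two exchanges in $[k_m,k_m+2\delta+1]$, so $k_m\le(2\delta+1)m$. □

**Remark 1** (Non-uniform probabilities)**.** If the conditional means in Assumption 2 only lie in $[p_{\min},p_{\max}]$, then (4) holds with $\rho=1-p_{\min}+p_{\max}q^2$. The rest of the argument is unchanged as long as $\rho\le1$. This gives the bound of [8, Theorem 3.1].

## 4 Identification and support adaptation

In this section, $r=\lambda\|\cdot\|_1$ with $\lambda>0$. We recover Theorems 3 and 4 of [7] for the schedules of Section 3.

### 4.1 Sparsity identification

**Assumption 3** (On the length of the epochs)**.** *All $k_m$ are finite, and $\sum_m(k_{m+1}-k_m)\rho^m<\infty$.*

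This holds when the lengths of the epochs grow subexponentially, as assumed in [7]. Put

$$u^\star=-\sum_i\pi_i\nabla f_i(x^\star)\in\partial r(x^\star),\qquad J=\{j:|u^\star_{[j]}|=\lambda\}.$$

**Theorem 3** (Identification)**.** *In the setting of Theorem 1 and under Assumption 3, almost surely,*

$$\operatorname{supp}(x^\star)\subseteq\operatorname{supp}(x^k)\subseteq J\qquad\text{for all large }k.$$

*If moreover $u^\star\in\operatorname{ri}\partial r(x^\star)$, then $J=\operatorname{supp}(x^\star)$.*

*Proof.* As in [7], summing the rate gives $\mathbb E\sum_k\|\bar x^k-\bar x^\star\|^2<\infty$, so $\bar x^k\to\bar x^\star=x^\star+\gamma u^\star$ almost surely. The proximity operator is soft thresholding, so $j\in\operatorname{supp}(x^k)$ exactly when $|\bar x^k_{[j]}|>\gamma\lambda$.

If $j\in\operatorname{supp}(x^\star)$, then $|\bar x^\star_{[j]}|>\gamma\lambda$. If $j\notin J$, then $x^\star_{[j]}=0$ and $|\bar x^\star_{[j]}|=\gamma|u^\star_{[j]}|<\gamma\lambda$. Both strict inequalities pass to $\bar x^k$ for large $k$. Finally, $u^\star\in\operatorname{ri}\partial r(x^\star)$ means that $|u^\star_{[j]}|<\lambda$ whenever $x^\star_{[j]}=0$. □

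The upper set in [7, Theorem 3] is $\{j:|u^\star_{[j]}|>(1-\varepsilon)\lambda\}$, which contains $J$. The standard thresholding argument above replaces the appeal made there to the general theory of [5].

### 4.2 Support adaptation

The variant `SPY-DR` (Options III and IV of [7]) updates every coordinate in $\operatorname{supp}(x^k)$, replacing it by the corresponding coordinate of $(1-p)x_i^k+pT_i(x^k)$. Given the past, each other coordinate is selected with probability $p$, and is then updated as in `SPY`.

**Theorem 4** (Convergence of `SPY-DR`)**.** *For schedules that do not depend on the random draws, Theorems 1 and 3 apply to `SPY-DR`.*

*Proof.* This method is iteration (2) with $w^k_{[j]}=p$ on $\operatorname{supp}(x^k)$ and $w^k_{[j]}=\mathbf 1_{\{j\in\mathbf S^k\}}$ elsewhere. These weights satisfy Assumption 2. □

## 5 Delays that depend on the masks

Assumption 2 of [7] only asks that the delays at time $k$ be independent of $\mathbf S^k,\mathbf S^{k+1},\dots$. This allows $i^k$ to be any function of $\mathbf S^0,\dots,\mathbf S^{k-1}$. The proof in [7], however, treats the mask of a delivered update as a fresh sample, given the history up to the time when it was drawn. That step fails if the decision to deliver the update depends on the mask. In this section, expectations are no longer conditional on the schedule.

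### 5.1 A counterexample

One decision based on past masks is enough to violate the bound, in any prescribed epoch.

**Proposition 5.** *Let $M=d=2$ and $r=0$, and let the masks be i.i.d. and uniform on $\{\{1\},\{2\}\}$. For every $m\ge0$, there exist a problem satisfying Assumption 1, a starting point, a schedule with bounded delays in which each $i^\ell$ is a function of $\mathbf S^0,\dots,\mathbf S^{\ell-1}$, and a deterministic time $k$ such that, with $\gamma=2/(\mu+L)$,*

$$k\in[k_m,k_{m+1})\ \text{ surely},\qquad\text{and}\qquad\mathbb E\|x^k-x^\star\|^2>R .$$

*Proof.* For $\varepsilon\in(0,1)$, take

$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad f_1(x)=f_2(x)=\tfrac12x^\top\big(I-(1-\varepsilon)H\big)x,$$

with $(\pi_1,\pi_2)=(1-\varepsilon,\varepsilon)$ and $x_1^0=x_2^0=(1,0)$. The matrix $H$ is symmetric and orthogonal. So $\mu=\varepsilon$, $L=2-\varepsilon$, $\gamma=1$, $T_i=(1-\varepsilon)H$, $x^\star=x_i^\star=0$ and $R=1$.

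Let $K$ be the value of $k_m$ for the alternating schedule $1,2,1,2,\dots$. We follow this schedule at all times except $k=K+1$. Let $z_i$ be the value that $x^{K+1}$ takes if $i^{K+1}=i$. Both $z_1$ and $z_2$ are functions of $\mathbf S^0,\dots,\mathbf S^K$, and we choose for $i^{K+1}$ the smallest $i$ that maximizes $\|z_i\|$.

Then $k_m=K$. Also $k_{m+1}>K+1$, because one of the workers has no exchange at time $K+1$. Moreover,

$$\mathbb E\|x^{K+1}-x^\star\|^2=\varphi(\varepsilon):=\mathbb E\max\big(\|z_1\|^2,\|z_2\|^2\big).$$

The recursion (2) still makes sense at $\varepsilon=0$. The function $\varphi$ is a finite average of maxima of polynomials in $\varepsilon$, so it is continuous, and it suffices to show that $\varphi(0)>1$.

At $\varepsilon=0$, the master's point is the stored vector of worker 1, so $z_1=y_1^K$ and $z_2=x_1^K$. Each vector created by worker 1 at a time $s\le K$ satisfies

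$$\mathbb E\|y_1^s\|^2=\tfrac12\mathbb E\|x_1^s\|^2+\tfrac12\mathbb E\|Hx_1^s\|^2=\mathbb E\|x_1^s\|^2 .$$

Hence $\mathbb E\|z_1\|^2=1$. With positive probability, $\mathbf S^0=\dots=\mathbf S^K=\{1\}$. On this event, $z_2$ is a nonzero multiple of $(1,0)$ and $z_1=z_2/\sqrt2$, so $\|z_2\|>\|z_1\|$. Therefore $\varphi(0)>\mathbb E\|z_1\|^2=1$. □

These masks follow Option II with $p=1/2$. The example thus meets the hypotheses of [7, Theorem 1] as worded and contradicts its conclusion.

### 5.2 Delays that depend on message sizes

A natural form of dependence is that longer messages take longer to arrive. It preserves the rate.

**Proposition 6.** *Let Assumption 1 hold and $\gamma\in(0,2/(\mu+L)]$. Let the masks be i.i.d., with a law invariant under permutations of the coordinates and $\mathbb P[j\in\mathbf S^k]=p$. Suppose that each $i^k$ is a function of $|\mathbf S^0|,\dots,|\mathbf S^{k-1}|$, and that all $k_m$ are almost surely finite. Then `SPY` satisfies*

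$$\mathbb E\|x^\kappa-x^\star\|^2\le\rho^mR$$

*for every finite random time $\kappa\ge k_m$ that is a function of the sequence of sizes.*

*Proof.* Condition on all the sizes, and define errors with this conditional expectation. The schedule is then fixed, the masks remain independent, and $\mathbf S^k$ contains each coordinate with probability $p_k=|\mathbf S^k|/d$. Let $e_i^k$ be the error of $x_i^k$. As in (3) and (4), the conditional mean of $\|x^k-x^\star\|^2$ is at most $\sum_l\pi_le_l^k$, and a vector created by worker $i$ at time $k$ has error at most

$$(1-p_k)\,e_i^k+p_k\,q^2\sum_l\pi_le_l^k. \tag{5}$$

Let $b_i^m$ be the value of $p_k$ at the first exchange of worker $i$ at or after $k_m$. Define

$$v_i^0=R,\qquad \bar v^m=\sum_l\pi_lv_l^m,\qquad v_i^{m+1}=(1-b_i^m)\,v_i^m+b_i^m\,q^2\bar v^m .$$

If $v_i^m\ge q^2\bar v^m$ for all $i$, then $q^2\bar v^m\le v_i^{m+1}\le v_i^m$ for all $i$, and hence $v_i^{m+1}\ge q^2\bar v^{m+1}$. By induction, these inequalities hold for every $m$.

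We claim that, from time $k_m$ on, both vectors of worker $i$ have error at most $v_i^m$. For $m=0$, (5) shows that no error ever exceeds $R$. Assume the claim for $m$. By (5), the first vector that worker $i$ creates at or after $k_m$ has error at most $v_i^{m+1}$. Each later one is built from its predecessor, so it obeys the same bound, by (5) and $q^2\bar v^m\le v_i^{m+1}$. From time $k_{m+1}$ on, the worker holds only such vectors. This proves the claim, and gives $\mathbb E\|x^\kappa-x^\star\|^2\le\mathbb E\,\bar v^m$.

Finally, $(v_l^m)_l$ depends only on masks drawn before time $k_m$. Whether a time $t$ is the first exchange of worker $i$ at or after $k_m$ is decided before $\mathbf S^t$ is drawn. So $b_i^m$ has mean $p$ and is independent of $(v_l^m)_l$. It follows that $\mathbb E\,\bar v^{m+1}=\rho\,\mathbb E\,\bar v^m$, and $\mathbb E\,\bar v^m=\rho^mR$. □

## 6 Conclusion

With pending updates included in the state, the linear convergence of `SPY` and `SPY-DR` rests on inequality (4) and on the fact that an epoch renews all $2M$ vectors. The rate holds for arbitrary delays that do not depend on the masks, and extends to delays that depend on their sizes. It can fail when the delays depend on which coordinates were drawn.
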